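# Optimal Acceleration of Black-Box Descent Methods with Few Exact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any update which makes sufficient progress in expectation can be accelerated, provided each call is paired with an exact gradient. We determine what is possible when the two oracles have separate budgets. With $N$ calls to the update and $T$ exact gradients, the minimax error for convex functions is of order $1/((N+1)(T+1))$, and we find its sharp asymptotic constant. Each oracle thus supplies one factor of $k$ in the accelerated $1/k^2$ rate, and sufficient progress alone permits no acceleration. We also prove a rule covering every convex progress function: $T$ exact gradients are worth a reduction of the distance to the solution from $R$ to $R/\sqrt{T+1}$. No algorithm beats this rule, and it is attained with $\min\{N,T\}$ extra calls. The lower bounds hold for randomized algorithms with free function values and exact subspace searches.

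## 1 Introduction

Many optimization methods are analyzed through one inequality, which says that a step decreases the objective by a multiple of the squared gradient norm. Greedy coordinate descent, gradient descent with compressed gradients, and stochastic gradient descent (SGD) under strong growth are all examples. The same inequality is the only property of the primal step needed to analyze accelerated gradient descent (AGD) (Nesterov, 2004; Allen-Zhu and Orecchia, 2017).

Mishkin et al. (2024) build their *generalized stochastic AGD* on this observation. Its primal update $m$ is an arbitrary map which makes sufficient progress in expectation, and it converges as $O(1/k^2)$. As those authors explain in a correction, the method is only semi-stochastic, because its dual sequence uses an exact gradient at every iteration.

The scheme therefore consumes two different resources, and it spends them in equal amounts whatever they cost. This suggests a question: *how many exact gradients does it take to accelerate a black-box descent method?*

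In this work, we answer the question for all budgets. Let $\eta$ be the progress constant, $L\in(0,\infty]$ the smoothness constant, and $R$ the initial distance to a minimizer. We prove that the best error achievable with $N$ primal calls and $T$ gradients is

$$
\Theta\left(\frac{R^2}{(T+1)\big(\eta (N+1)+(T+1)/L\big)}\right),
$$

and that it is asymptotic to $2R^2/(\eta NT)$ when $N,T\to\infty$ with $T=o(\eta LN)$. We then treat general progress conditions. The upper bounds are short modifications of known arguments. Our main contribution is the lower bound, which uses a hard function indexed by a two-dimensional grid in place of the usual chain. Proofs are given in the appendices.

### 1.1 Additional Related Work

Lu et al. (2018) and Locatello et al. (2018) pair a greedy primal step with an unbiased random dual step. Our first algorithm uses the same principle. Wilson et al. (2019) accelerate descent methods of arbitrary order, and Martínez-Rubio et al. (2026) use general descent profiles within a level method. These works take one dual step per primal step. Our second algorithm uses the line-search coupling of Nesterov et al. (2021).

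Separate oracle budgets appear in gradient sliding (Lan and Ouyang, 2016) and mixed optimization (Mahdavi et al., 2013). The rate of Katyusha also involves a product of full and stochastic gradient counts (Allen-Zhu, 2018). These methods exploit a decomposition of the objective, which a black-box update does not provide. Our boundary case $N=0$, $L=\infty$ corresponds to the quadratically upper-bounded functions of Goujaud et al. (2022).

Obstacles to acceleration are known for conjugate gradients with variable preconditioning (Knyazev and Lashuk, 2007) and for gradients with relative error (Vasin and Gasnikov, 2026). Another standard obstacle is an oracle which does nothing on most calls (Arjevani et al., 2023; Lobanov et al., 2026). That device suggests the order $1/(NT)$ when $N\ge T$ and progress is only required on average. Our hard oracles make progress on every call, cover all $N$ and $T$, and give sharp constants.

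The construction borrows the max-of-linear function of Nemirovski and Yudin (1983) and the smoothing approach of Guzmán and Nemirovski (2015). It also uses the standard devices of a random embedding and a norm barrier (Woodworth and Srebro, 2016; Diakonikolas and Guzmán, 2020).

## 2 Assumptions

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with minimum value $f^*$ and a minimizer $w^*$ satisfying $\|w_0-w^*\|\le R$. We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz. The value $L=\infty$ imposes no restriction.

The *primal oracle* is a sequence of unknown, possibly random maps $m_0,m_1,\dots$, one for each call. We write $m$ when the index is unimportant. The *expected progress condition* requires that, conditionally on the past and for every $y$,

$$
\mathbb E[f(m(y))]\le f(y)-\frac\eta2\|\nabla f(y)\|^2. \tag{1}
$$

Since $f(m(y))\ge f^*$, this implies

$$
\|\nabla f(y)\|^2\le \tfrac2\eta\,(f(y)-f^*). \tag{2}
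$$

**Definition 1.** An *$(N,T)$-algorithm* is a randomized procedure which makes at most $N$ primal calls and $T$ gradient calls on every run. It may also make *value queries*, each of which submits a point and reveals $f$ on the linear span of all points submitted so far. The number of value queries may be any constant which does not depend on $d$.

Value queries include exact line-searches. Queries and outputs may be arbitrary points of $\mathbb R^d$. The *minimax error* $\mathcal E(N,T)$ is the infimum over $(N,T)$-algorithms of the worst-case expected optimality gap. The worst case is over all dimensions, all $L$-smooth $f$ as above, and all oracles satisfying (1).

We also consider other forms of progress. Let $\psi:[0,\infty)\to[0,\infty)$ be convex and vanish only at zero. The oracle makes *$\psi$-progress* if, surely and for every $y$,

$$
f(m(y))-f^*\le\big[f(y)-f^*-\psi(\|\nabla f(y)\|)\big]_+ . \tag{3}
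$$

Let $\mathcal E_\psi(N,T)$ be the minimax error under (3) when $L=\infty$, $f(w_0)-f^*\le\Delta$, and $f^*$ is known. The last assumption is natural for interpolating models, where typically $f^*=0$.

## 3 Convergence with Separate Budgets

We start by allowing generalized stochastic AGD to skip either oracle. Suppose $f$ is $\mu$-strongly convex with $\mu\ge0$. Choose $p,q\in(0,1]$ and set $\bar\eta=pq\eta$, $\beta_k=\bar\eta\mu/\alpha_k$, and $v_0=w_0$. Given independent coins $a_k\sim\mathrm{Bernoulli}(p)$ and $b_k\sim\mathrm{Bernoulli}(q)$, *intermittent AGD* is

$$
\begin{aligned}
y_k&=\frac{(1-\alpha_k)w_k+\alpha_k(1-\beta_k)v_k}{1-\alpha_k\beta_k},\\
w_{k+1}&=\begin{cases}m(y_k)&\text{if }a_k=1,\\ y_k&\text{otherwise,}\end{cases}\\
v_{k+1}&=(1-\beta_k)v_k+\beta_ky_k-b_k\frac{p\eta}{\alpha_k}\nabla f(y_k).
\end{aligned}\tag{4}
$$

For $p=q=1$ this is the constant step-size scheme of Mishkin et al. (2024), up to the choice of $\alpha_k$. Skipping primal steps reduces the expected progress, while skipping gradients increases the variance of the dual step. Only the product $pq$ enters the rate.

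**Theorem 2.** *Suppose (1) holds. If $\mu=0$ and $\alpha_k=2/(k+2)$, then for $k\ge1$,*

$$
\mathbb E[f(w_k)]-f^*\le\frac{2R^2}{pq\eta\,(k+1)^2}.
$$

*If $\mu>0$ and $\alpha_k=\sqrt{pq\eta\mu}<1$, then*

$$
\mathbb E[f(w_k)]-f^*\le\big(1-\sqrt{pq\eta\mu}\big)^k\Big[f(w_0)-f^*+\frac\mu2R^2\Big].
$$

The expected numbers of calls are $pk$ and $qk$. Enforcing hard budgets costs nothing asymptotically.

**Proposition 3.** *We have $\mathcal E(N,0)\le \frac{2R^2}{\eta(N+1)}$ and $\mathcal E(0,T)\le\frac{2R^2}{\eta(T+1)}$. If $k=\min\{N,T\}\ge2$, then*

$$
\mathcal E(N,T)\le\frac{2R^2}{\eta NT}\Big[(1-k^{-1/3})^{-2}+k^{4/3}e^{-k^{1/3}/2}\Big].
$$

*These bounds use neither value queries nor smoothness.*

### 3.1 Lower Bounds

All of our lower bounds come from the following family of instances.

**Proposition 4.** *Let $r,\lambda,G_0>0$ and suppose $G\mapsto G-\psi(G)/r$ is nondecreasing on $[0,G_0]$. Let $\bar G_k$ be the $k$-th iterate of this map from $G_0$, assume $\bar G_N>0$, and set $c_0=r+6(T+1)\lambda G_0$. For every $\epsilon>0$ and every $(N,T)$-algorithm started at $w_0=0$, there is an instance such that:*

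1. *$f$ is convex, $1/\lambda$-smooth and $2G_0$-Lipschitz, with $f^*=0$, $f(0)\le c_0G_0$, and $\|w^*\|\le c_0\sqrt{T+1}$;*
2. *the maps $m_k$ are deterministic and satisfy (3);*
3. *with probability at least $1-\epsilon$, we have $f\ge r\bar G_N-\epsilon$ at the output and at every point returned by the primal oracle.*

The function is a smoothed maximum of affine pieces arranged on a grid. Its $T+1$ columns correspond to orthogonal components of $w^*$, and its $N+1$ rows to levels of the objective. A gradient uncovers one column and a primal call uncovers one row, so one cell always survives.

The main difficulty is that an algorithm can search a level set for a steep point, where (3) forces the oracle to make a lot of progress. We arrange the pieces so that, at every point the algorithm can find, a large gradient comes with a proportionally large function value.

Combining Propositions 3 and 4 gives the minimax rate.

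**Theorem 5.** *There is an absolute constant $C$ such that for all $N,T\ge0$ and $L\in(0,\infty]$,*

$$
\frac1{96}\;\le\;\mathcal E(N,T)\cdot\frac{(T+1)\big(\eta(N+1)+(T+1)/L\big)}{R^2}\;\le\; C .
$$

*If $N,T\to\infty$ with $T/(\eta LN)\to0$, then*

$$
\mathcal E(N,T)=(2+o(1))\frac{R^2}{\eta NT}.
$$

*For fixed $\eta$ and $L$, we also have $\mathcal E(N,0)=(2+o(1))R^2/(\eta N)$ as $N\to\infty$.*

In particular, no momentum or extrapolation scheme can accelerate $m$ on the strength of (1) alone. For fixed $\eta$ and $L$, an $O(1/N^2)$ rate requires $\Omega(N)$ exact gradients. The gradients in generalized stochastic AGD therefore cannot be removed by any argument which uses only the progress condition. Moreover, when $T=o(\eta LN)$, there is no black-box analogue of the factor-two improvement of Kim and Fessler (2016).

### 3.2 General Progress Conditions

Define

$$
S_r(\theta)=\max_{0\le t\le\theta}\{t-\psi(t/r)\},\qquad D_N(r)=S_r^{\circ N}(\Delta).
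$$

This is the classical rate of the unaccelerated method. Indeed, if the iterates $w_{k+1}=m(w_k)$ stay within distance $r$ of $w^*$, then $\|\nabla f(w_k)\|\ge(f(w_k)-f^*)/r$, and so $f(w_N)-f^*\le D_N(r)$. The next theorem shows that optimal acceleration only changes the radius in this formula.

**Theorem 6.** *For every $\psi$ as in Section 2, $N\ge1$, and $T\ge0$,*

$$
\max\big\{\mathcal E_\psi(N+T,\,T),\ \mathcal E_\psi(N,\,N+T)\big\}\;\le\;D_N\!\Big(\frac R{\sqrt{T+1}}\Big)\;\le\;\mathcal E_\psi(N,T).
$$

No constants are lost here. The lower bound is attained after adding $\min\{N,T\}$ calls to the larger budget. Specializing to powers covers descent methods of order $s$, with progress measured by the gradient at the query point.

**Corollary 7.** *Let $\psi(G)=\delta G^{s/(s-1)}$ with $s>1$, and let $\Delta\ge R^s\delta^{1-s}$. For $N\ge2$ and $T\ge0$, with constants depending only on $s$,*

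$$
\mathcal E_\psi(N,T)=\Theta\left(\frac{R^s}{(\delta N)^{s-1}(T+1)^{s/2}}\right).
$$

## 4 Comparison to Existing Rates

| Progress | Descent alone | One gradient per step | Separate budgets (tight) |
|---|---|---|---|
| $\frac\eta2G^2$ | $\dfrac{R^2}{\eta N}$ | $\dfrac{R^2}{\eta\min\{N,T\}^2}$ | $\dfrac{R^2}{\eta NT}$ |
| $\delta G^{s/(s-1)}$ | $\dfrac{R^s}{(\delta N)^{s-1}}$ | $\dfrac{R^s}{\delta^{s-1}\min\{N,T\}^{(3s-2)/2}}$ | $\dfrac{R^s}{(\delta N)^{s-1}T^{s/2}}$ |

*Table 1. Orders of the error for $N,T\ge2$ and $L=\infty$. The rates with one gradient per step are from Mishkin et al. (2024) and Wilson et al. (2019). The latter also requires the step to approximate a proximal step.*

Table 1 shows that the known exponents are the diagonal of a two-parameter law. The exponent $(3s-2)/2$ splits into $s-1$ from the descent method and $s/2$ from the gradients. Taking $s=1+\nu$ recovers the exponent $(1+3\nu)/2$ for $\nu$-Hölder gradients (Nemirovski and Nesterov, 1985). Two examples show when it pays to leave the diagonal.

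**Example 8 (cheap biased gradients).** Let $f$ be $L$-smooth and suppose an estimate $\hat g$ satisfies $\mathbb E\|\hat g-\nabla f(y)\|^2\le\frac12\|\nabla f(y)\|^2$. Then $m(y)=y-\hat g/L$ satisfies (1) with $\eta=1/(2L)$. Suppose $\hat g$ has unit cost and an exact gradient costs $\chi\in[1,H]$, where $H=LR^2/\epsilon$. The cost of reaching error $\epsilon$ is

$$
\text{descent: }O(H),\qquad\text{generalized AGD: }O(\chi\sqrt H),\qquad\text{intermittent AGD: }O(\sqrt{\chi H}).
$$

At $\chi=\sqrt H$ the first two bounds are $O(H)$, while the third is $O(H^{3/4})$. We do not claim optimality for this particular oracle, which has more structure than (1).

**Example 9 (SGD under strong growth).** With strong growth constant $\rho$, SGD satisfies (1) with $\eta=1/(\rho L)$ (Mishkin et al., 2024, Lemma 1). The resulting asymptotic rate is

$$
\frac{2\rho LR^2}{NT}=\sqrt{\frac{2\rho^2LR^2}{N^2}\cdot\frac{2LR^2}{T^2}} .
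$$

This is the geometric mean of the fully stochastic rate of Vaswani et al. (2019) and the rate of deterministic AGD, so it never improves on both. The $\sqrt\rho$ complexity of the semi-stochastic scheme is the case $N=T$. By Theorem 5, no proof of the fully stochastic rate can rely on (1) alone.

## 5 Conclusion

We determined the minimax value of exact gradients for accelerating a black-box descent method on convex functions. Under expected progress, the error is governed by the product of the two budgets. Under any convex progress function, $T$ gradients divide the effective distance to the solution by $\sqrt{T+1}$.

Some questions remain. For strongly convex functions, Theorem 2 shows that expected budgets with product $O(\log^2(1/\epsilon)/(\eta\mu))$ suffice, but we have not proved a matching lower bound. Our hard instances are high-dimensional and their primal steps are long, so better rates may hold for updates with short steps. Finally, our algorithms use either randomness or function values, and we do not know whether one of the two is necessary.

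## Appendix A. Convergence with Separate Budgets: Proofs

**Proof of Theorem 2.** Condition on the past and drop the index $k$. Let $g=\nabla f(y)$ and $\bar v=(1-\beta)v+\beta y$. Then

$$
\mathbb E f(w_+)\le f(y)-\frac{p\eta}2\|g\|^2,
$$

$$
\frac{\alpha^2}{2\bar\eta}\mathbb E\|v_+-w^*\|^2=\frac{\alpha^2}{2\bar\eta}\|\bar v-w^*\|^2-\alpha\langle g,\bar v-w^*\rangle+\frac{p\eta}2\|g\|^2 .
$$

The definition of $y$ gives $\alpha(\bar v-y)=(1-\alpha)(y-w)$. Add the two displays, use convexity of $\|\cdot\|^2$, and note that $\beta\alpha^2/\bar\eta=\alpha\mu$. The sum is at most

$$
f(y)+(1-\alpha)\langle g,w-y\rangle+\alpha\Big[\langle g,w^*-y\rangle+\frac\mu2\|y-w^*\|^2\Big]+(1-\beta)\frac{\alpha^2}{2\bar\eta}\|v-w^*\|^2 .
$$

Strong convexity now yields

$$
\mathbb E\Big[f(w_+)-f^*+\frac{\alpha^2}{2\bar\eta}\|v_+-w^*\|^2\Big]\le(1-\alpha)(f(w)-f^*)+(1-\beta)\frac{\alpha^2}{2\bar\eta}\|v-w^*\|^2 .
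$$

If $\mu>0$, then $\alpha=\beta$ and $\alpha^2/\bar\eta=\mu$, so the claim follows by recursion. If $\mu=0$, divide by $\alpha_k^2$ and telescope, using $\alpha_0=1$ and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$. This gives $\mathbb Ef(w_k)-f^*\le\alpha_{k-1}^2R^2/(2\bar\eta)$. ∎

**Proof of Proposition 3.** *No primal calls.* Let $v_0=w_0$ and $v_{j+1}=v_j-\frac\eta2\nabla f(v_j)$. Convexity and (2) give

$$
\|v_{j+1}-w^*\|^2\le\|v_j-w^*\|^2-\tfrac\eta2(f(v_j)-f^*).
$$

Summing over $0\le j\le T$ shows that the average of $v_0,\dots,v_T$ has error at most $2R^2/(\eta(T+1))$. Computing it takes $T$ gradients. This also covers $N=T=0$.

*No gradients.* Let $\alpha_j=2/(j+2)$, $y_j=(1-\alpha_j)w_j+\alpha_jw_0$, and $w_{j+1}=m(y_j)$. Evaluating the tangent plane of $f$ at $y_j$ at the point $(1-\alpha_j)w_j+\alpha_jw^*$ gives

$$
f(y_j)-f^*\le(1-\alpha_j)(f(w_j)-f^*)+\alpha_jR\|\nabla f(y_j)\|.
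$$

By (1) and Young's inequality, $e_j=\mathbb Ef(w_j)-f^*$ satisfies $e_{j+1}\le(1-\alpha_j)e_j+\alpha_j^2R^2/(2\eta)$. Induction gives $e_j\le2R^2/(\eta(j+2))$ for $j\ge1$.

*General case.* Let $n=\max\{N,T\}$, $\delta=k^{-1/3}$, and $K=\lceil(1-\delta)n\rceil$. Run (4) with $\mu=0$ for $K$ iterations. Call the oracle with budget $n$ at every iteration, and call the other with probability $(1-\delta)k/K$. By Theorem 2, this run has expected error at most $2R^2/(\eta(1-\delta)^2NT)$.

By the Chernoff bound, the run asks for more than $k$ calls to the second oracle with probability at most $e^{-\delta^2k/2}$. This event can be detected by tossing the coins in advance. When it occurs, we run the appropriate single-oracle method above instead, which has expected error at most $2R^2/(\eta n)\le 2R^2/(\eta\delta n)$. Errors are nonnegative, so adding the two contributions proves the claim. ∎

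## Appendix B. Lower Bounds: Proofs

### B.1 The Construction

Fix a small $\nu>0$ and define $G_{k+1}=G_k-\psi(G_k)/r-\nu$. By continuity, we may choose $\nu$ so that $G_N>0$ and $rG_N\ge r\bar G_N-\epsilon/2$. For $0\le j\le T$, set

$$
\Lambda=2G_0,\qquad c_j=r+3\lambda\Lambda(T+1-j),\qquad V_j(G)=c_jG-\frac\lambda2G^2,\qquad F=c_0G_0+\psi(\Lambda).
$$

Note that $V_j(0)=0$ and $V_j'\ge r$ on $[0,G_0]$. Let $0<\tau<\min\{1,G_N\}$ be a further small parameter. In Sections B.1 and B.2, $o(1)$ denotes a quantity tending to zero with $\tau$, uniformly in the point, the dimension, and the embedding.

Take orthonormal vectors $u_j$ and $\xi_{ik}$ in $\mathbb R^d$, for $0\le i,j\le T$ and $0\le k\le N$. They are the columns of a matrix $U\in\mathbb R^{d\times d_0}$, where $d_0=(T+1)(N+2)$. The *pieces* are the affine functions

$$
\ell_{j,i,k,G}(x)=G\big(c_j-\langle u_j,x\rangle\big)-\tau\Big(\frac G{G_0}\Big)^{1/\tau}\langle\xi_{ik},x\rangle,\qquad i\le j,\quad 0\le G\le G_k .
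$$

Let $\bar\xi_k=\sum_i\xi_{ik}$, and define $M$ by $\tau(G_N/G_0)^{1/\tau}M=c_0G_0$. For $0\le J\le T$ and $0\le K\le N$, put

$$
w^*=\sum_{j\le T}c_ju_j,\qquad z_{JK}=\sum_{j<J}c_ju_j+M\sum_{k<K}\bar\xi_k .
$$

Let $B=\|w^*\|+\|z_{TN}\|+\lambda G_0$, and define the convex barrier

$$
W(x)=\int_0^{\|x\|}\min\{\tau(t-B)_+,\Lambda\}\,dt .
$$

It satisfies $\|\nabla W\|^2\le2\tau W$. Let $h$ be the maximum of $W$ and all the pieces, and let $f$ be its Moreau envelope,

$$
f(y)=\min_x\Big\{h(x)+\frac1{2\lambda}\|x-y\|^2\Big\}.
$$

The function $h$ is convex, nonnegative and $\Lambda$-Lipschitz, and $h(w^*)=0$. Hence $f$ is convex, $\Lambda$-Lipschitz and $1/\lambda$-smooth, with $f^*=f(w^*)=0$. Also $f(0)\le h(0)=c_0G_0$. This proves part 1 of Proposition 4.

We use the following standard facts. If $g=\nabla f(y)$ and $x=y-\lambda g$, then $f(y)=h(x)+\frac\lambda2\|g\|^2$. Moreover, $g$ is a convex combination of the gradients of the functions which are active at $x$.

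The pieces have slope at most $G_0+\tau<\Lambda$, so $W$ strictly dominates them far from the origin. There is therefore a radius $B_1$, independent of $d$ and $U$, such that for $\|y\|>B_1$ we have $f(y)>F$ and neither $f(y)$ nor $\nabla f(y)$ depends on $U$.

**Lemma 10.** $f(z_{JK})\le V_J(G_K)$.

*Proof.* Let $x=z_{JK}+\lambda G_Ku_J$. Then $W(x)=0$, every $\langle\xi_{ik},x\rangle$ is nonnegative, and $0\le c_j-\langle u_j,x\rangle\le c_J-\lambda G_K$ for every $j$. A piece with $G\le G_K$ is thus at most $G_K(c_J-\lambda G_K)$. A piece with $G>G_K$ has $k<K$, so it is nonpositive by the choice of $M$. Adding $\|x-z_{JK}\|^2/(2\lambda)=\lambda G_K^2/2$ completes the proof. ∎

The directions uncovered by $J$ gradients and $K$ primal calls will lie in

$$
E_{JK}=\operatorname{span}\big(\{u_j:j<J\}\cup\{\xi_{ik}:i<J,\ k\le N\}\cup\{\bar\xi_k:k<K\}\big).
$$

These spaces increase with $J$ and $K$. Let $H_{JK}$ be the orthogonal complement of $E_{JK}$ in the range of $U$. It contains $u_j$ for $j\ge J$, the vector $\xi_{JK}$, and $\xi_{ik}-\xi_{Jk}$ for all $i>J$ and all $k$. We call $y$ *$(J,K)$-blind* if its projection onto $H_{JK}$ has norm at most $\tau$.

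**Lemma 11.** *For sufficiently small $\tau$, the following hold whenever $y$ is $(J,K)$-blind and $g=\nabla f(y)$.*

*(a) $g\in E_{J+1,K}+\operatorname{span}(y)$.*

*(b) $f(y)\ge V_J(G_K)-o(1)$.*

*(c) If $K<N$ and $f(y)\le F$, then $f(z_{J,K+1})\le f(y)-\psi(\|g\|)$.*

*Proof.* Let $x=y-\lambda g$. Its projection onto $H_{JK}$ has norm at most $\tau+\lambda\Lambda$.

(a) Take a piece with $G>0$ and $j>J$, and replace $(j,i)$ by $(J,\min\{i,J\})$. At $x$, the first term increases by at least

$$
G\big(3\lambda\Lambda-\sqrt2(\tau+\lambda\Lambda)\big).
$$

Since $(G/G_0)^{1/\tau}\le G/G_0$, the second term changes by at most $\tau(G/G_0)\sqrt2(\tau+\lambda\Lambda)$. For small $\tau$ the net change is positive, so the original piece is not active.

Every active piece therefore has $G=0$ or $i\le j\le J$, and its gradient lies in $E_{J+1,K}$. As $\nabla W(x)$ is a nonnegative multiple of $x$, we can write $g=e+t(y-\lambda g)$ with $e\in E_{J+1,K}$ and $t\ge0$. Solving for $g$ proves (a).

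(b) The function $f$ dominates the envelope of $\ell=\ell_{J,J,K,G_K}$, which is $\ell-\frac\lambda2\|\nabla\ell\|^2$. Hence

$$
f(y)\ge G_K(c_J-\tau)-\tau^2-\tfrac\lambda2(G_K^2+\tau^2)=V_J(G_K)-o(1).
$$

(c) Let $\hat G$ be the point of $[G_K,G_0]$ nearest to $\|g\|$. We claim that

$$
f(y)-\psi(\|g\|)\ge V_J(\hat G)-\psi(\hat G)-o(1). \tag{5}
$$

If $\|g\|\le G_K$, this follows from (b). Otherwise, some function active at $x$ has a gradient of norm at least $\|g\|>G_N$. For small $\tau$ this function is not $W$, because $\|\nabla W(x)\|^2\le2\tau h(x)\le2\tau F$. It is therefore a piece $\ell_{j,i,k,G}$ with $G\ge\|g\|-\tau>0$. In particular, $\|g\|\le G_0+\tau$.

The proof of (a) gives $i\le j\le J$. Comparing with the piece $\ell_{J,i,k,G}$ shows that

$$
\sigma:=c_j-\langle u_j,x\rangle\ \ge\ c_J-\langle u_J,x\rangle\ \ge\ c_J-\tau-\lambda\|g\|\ >\ 0 .
$$

Since $G>0$ maximizes $G'\mapsto\ell_{j,i,k,G'}(x)$ on $[0,G_k]$, the derivative at $G$ is nonnegative. That is,

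$$
(G/G_0)^{1/\tau}\langle\xi_{ik},x\rangle\le G\sigma .
$$

It follows that $h(x)\ge(1-\tau)G\sigma$, and so

$$
f(y)\ge(1-\tau)(\|g\|-\tau)(c_J-\tau-\lambda\|g\|)+\tfrac\lambda2\|g\|^2=V_J(\|g\|)-o(1).
$$

As $\big|\|g\|-\hat G\big|\le\tau$, uniform continuity of $V_J$ and $\psi$ on $[0,\Lambda]$ gives (5).

Finally, the monotonicity assumption gives $\hat G-\psi(\hat G)/r\ge G_K-\psi(G_K)/r=G_{K+1}+\nu$. Therefore

$$
V_J(\hat G)-V_J(G_{K+1})\ge r(\hat G-G_{K+1})\ge\psi(\hat G)+r\nu .
$$

Together with (5) and Lemma 10, this proves (c) once the $o(1)$ term is below $r\nu$. ∎

Fix $\tau$ so that Lemma 11 holds and the error in (b) is at most $\epsilon/2$. For $K<N$, define

$$
m_K(y)=\begin{cases}
0&\text{if } f(y)>F,\\
z_{J,K+1}&\text{if } f(y)\le F\text{ and }J\le T\text{ is the least index such that }y\text{ is }(J,K)\text{-blind},\\
w^*&\text{if } f(y)\le F\text{ and there is no such index}.
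\end{cases}
$$

For $K\ge N$, let $m_K\equiv w^*$. Condition (3) holds in the first case because $f(0)\le F-\psi(\Lambda)$, in the second by Lemma 11(c), and trivially whenever $w^*$ is returned. This proves part 2.

### B.2 Proof of Proposition 4, Part 3

Draw $U$ uniformly among matrices with orthonormal columns, and condition on the algorithm's random seed. Treat the output as a final query, and let $Q$ bound the total number of queries. A query is at *stage* $(J,K)$ if it is preceded by exactly $J$ gradient calls and $K$ primal calls. It is *good* if it is $(J,K)$-blind or has norm greater than $B_1$, and *bad* otherwise. Write $\hat E_{JK}=U^\top E_{JK}$, which is a deterministic subspace of $\mathbb R^{d_0}$.

*Step 1: what a good query reveals.* We claim that the answer to a good query is determined by the queries $y_t$ made so far, the vectors $U^\top y_t$, and the restriction of $U$ to $\hat E_{J'K'}$. Here $(J',K')$ is the stage after the query.

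Write $f_U$ for the function built from $U$. For every orthogonal matrix $O$ we have $f_{OU}(Oy)=f_U(y)$. Thus $f(y)$ depends only on $U^\top y$ and $\|y\|$, which proves the claim for value queries.

Blindness depends only on $U^\top y$. A good primal query at stage $(J,K)$ therefore returns either $0$ or a point $z_{J'',K+1}\in E_{J,K+1}$ with $J''\le J$, and the listed data determine which.

Gradient queries with $\|y\|>B_1$ reveal nothing. For a blind gradient query, suppose $U$ and $U'$ agree on $\hat E_{J+1,K}$ and satisfy $U^\top y=U'^\top y$. The matrices $[y,U]$ and $[y,U']$ have the same Gram matrix, so there is an orthogonal $O$ with $Oy=y$ and $OU=U'$. This $O$ fixes $E_{J+1,K}$ pointwise. Lemma 11(a) then gives $\nabla f_{U'}(y)=O\nabla f_U(y)=\nabla f_U(y)$.

*Step 2: bad queries are unlikely.* Fix a stage $(J,K)$ and a unit vector $e\in\mathbb R^{d_0}$ orthogonal to $\hat E_{JK}$. Condition on the restriction of $U$ to $e^\perp$. Then $X=Ue$ is uniform on the unit sphere of a known subspace $\mathcal X$ of dimension $d-d_0+1$.

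Stop the run at the first query which is bad, or whose answer would raise the number of gradient calls above $J$ or of primal calls above $K$. By Step 1, each query up to and including this one is a function of the earlier scalars $\langle X,y_t\rangle$.

Apply Gram–Schmidt to the projections of these queries onto $\mathcal X$, obtaining $n_1,n_2,\dots$. Given the earlier scalars, $n_i$ is fixed, while the component of $X$ orthogonal to $n_1,\dots,n_{i-1}$ is rotation invariant and has norm at most one. Hence

$$
\mathbb E\sum_i\langle X,n_i\rangle^2\le\frac Q{d-d_0-Q}.
$$

Suppose the first bad query $y$ occurs at stage $(J,K)$. Then $\|y\|\le B_1$, and some vector $e$ in a fixed orthonormal basis of $\hat E_{JK}^\perp$ satisfies $|\langle Ue,y\rangle|>\tau/\sqrt{d_0}$. For this $e$, the sum above exceeds $\tau^2/(d_0B_1^2)$. Markov's inequality and a union bound over stages and basis vectors give

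$$
\Pr(\text{some query is bad})\le\frac{(N+1)(T+1)\,d_0^2B_1^2\,Q}{\tau^2(d-d_0-Q)} .
$$

This is at most $\epsilon$ for large $d$. By averaging, there is a fixed $U$ for which the probability over the algorithm's seed is at most $\epsilon$.

*Step 3: conclusion.* If every query is good, then the output and all primal answers are $(T,N)$-blind or have norm greater than $B_1$. In the first case, Lemma 11(b) gives $f\ge rG_N-\epsilon/2\ge r\bar G_N-\epsilon$. In the second case, $f>F\ge r\bar G_N$. ∎

### B.3 Proof of Theorem 5

*Upper bounds.* The bracket in Proposition 3 is bounded for $k\ge2$ and tends to one. When $\min\{N,T\}\le1$ we use a single-oracle method. Thus $\mathcal E(N,T)=O\big(R^2/(\eta(N+1)(T+1))\big)$, and both asymptotic upper bounds hold. For $L<\infty$, deterministic AGD also gives $\mathcal E(N,T)\le2LR^2/(T+1)^2$. The smaller of these two bounds has the stated order.

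*Lower bounds.* Since $\mathcal E$ is nondecreasing in $L$, it suffices to prove (6) below for finite $L$ and then let $L\to\infty$. Let $\kappa=(T+1)/(\eta L)$, and take any real $n\ge2$ with $n(n-1)>8(n+N)$. Apply Proposition 4 with

$$
\psi(G)=\frac\eta2G^2,\qquad\lambda=\frac2L,\qquad G_0=\frac{2r}{\eta n},\qquad r=\frac R{(1+24\kappa/n)\sqrt{T+1}} .
$$

The monotonicity assumption holds because $G_0\le r/\eta$, and we have $c_0\sqrt{T+1}=R$.

The numbers $x_k=\eta\bar G_k/(2r)$ satisfy $x_0=1/n$ and $x_{k+1}=x_k(1-x_k)$. Hence $1/x_{k+1}\le1/x_k+1/(1-1/n)$, which gives

$$
r\bar G_N\ \ge\ \frac{2r^2(1-1/n)}{\eta(n+N)}\ >\ \frac{16r^2}{\eta n^2}=\eta\Lambda^2=:b .
$$

We must still remove the positive part in (3) to obtain (1). If $\lambda\ge\eta$, smoothness gives $\psi(\|\nabla f\|)\le f$, and there is nothing to do.

If $\lambda<\eta$, let $\phi(t)=t^2/(2b)$ for $0\le t\le b$ and $\phi(t)=t-b/2$ for $t>b$. The function $\tilde f=\phi\circ f$ is convex, and its gradient $\phi'(f)\nabla f$ has Lipschitz constant at most $1/\lambda+\Lambda^2/b\le L$. Define $\tilde m_k(y)=m_k(y)$ if $f(m_k(y))\ge b$, and $\tilde m_k(y)=w^*$ otherwise.

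In the first case, (3) gives $f(y)\ge f(m_k(y))+\psi(\|\nabla f(y)\|)\ge b$. Since $\phi$ is a shift on $[b,\infty)$, condition (1) holds for $\tilde f$. In the second case it holds because $\frac\eta2\|\nabla\tilde f\|^2\le\frac b2\phi'(f)^2\le\tilde f$.

Any algorithm for $(\tilde f,\tilde m)$ can be run on $(f,m)$ by converting values and gradients through $\phi$ and passing primal answers unchanged. Apply Proposition 4 to this simulation with $\epsilon<r\bar G_N-b$. On the event in part 3, the simulated and true runs coincide. Letting $\epsilon\to0$ shows that $\mathcal E(N,T)\ge r\bar G_N-b/2$ for every $\lambda$. That is,

$$
\mathcal E(N,T)\ge\frac{R^2}{\eta(T+1)(1+24\kappa/n)^2}\left[\frac{2(1-1/n)}{n+N}-\frac8{n^2}\right]. \tag{6}
$$

The choice $n=24(N+1+\kappa)$ is admissible. It makes the bracket at least $1/n$ and the squared factor at most $4$, which gives the constant $1/96$.

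If $N\to\infty$ and $\kappa/N\to0$, take $n=(N\max\{\kappa,\sqrt N\})^{1/2}$. Then $n/N$, $\kappa/n$ and $N/n^2$ all tend to zero. This $n$ is eventually admissible, and (6) gives

$$
\mathcal E(N,T)\ge(2-o(1))\frac{R^2}{\eta N(T+1)} .
$$

Both asymptotic lower bounds follow. ∎

## Appendix C. General Progress Conditions: Proofs

**Proof of Theorem 6.** *Upper bound.* Let $r=R/\sqrt{T+1}$ and start from $w=v=w_0$. In each round, let $y$ minimize $f$ on the segment $[w,v]$, and write $e=f(y)-f^*$ and $g=\nabla f(y)$. If $e=0$, output $y$. Optimality of $y$ gives $f(y)\le f(w)$ and $\langle g,v-y\rangle\ge0$. By convexity, $\langle g,v-w^*\rangle\ge e$. The round ends with one of two moves.

- A *descent* sets $w\leftarrow m(y)$, and is made only if $f(m(y))-f^*\le[e-\psi(e/r)]_+$. It reduces the gap at $w$ from $\theta$ to at most $S_r(\theta)$.
- A *cut* sets $v\leftarrow v-eg/\|g\|^2$, and is made only if $\|g\|<e/r$. It reduces $\|v-w^*\|^2$ by at least $e^2/\|g\|^2>r^2$.

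Since $(T+1)r^2=R^2$, there are at most $T$ cuts. We output $w$ after $N$ descents, when its gap is at most $D_N(r)$.

By (3), the descent test succeeds whenever $\|g\|\ge e/r$, so a round can be implemented in two ways. The first calls $m$, tests the result, and computes $g$ for a cut only if the test fails. It uses at most $N+T$ primal calls and $T$ gradients. The second computes $g$, cuts if $\|g\|<e/r$, and calls $m$ otherwise. It uses at most $N$ primal calls and $N+T$ gradients.

*Lower bound.* Take $r<R/\sqrt{T+1}$ and $\Delta'<\Delta$. We show that $\mathcal E_\psi(N,T)\ge S_r^{\circ N}(\Delta')$, and may assume the right side is positive. Let $\theta$ maximize $t-\psi(t/r)$ on $[0,\Delta']$, and set $G_0=\theta/r$. By concavity, this map is nondecreasing on $[0,\theta]$, so it agrees with $S_r$ there. Thus $r\bar G_N=S_r^{\circ N}(\Delta')$.

For small $\lambda$ we have $c_0\sqrt{T+1}\le R$ and $c_0G_0\le\Delta$. Proposition 4 with $\epsilon\to0$ then proves the claim. Finally, $S_r(\theta)$ is jointly continuous, so we may let $r\uparrow R/\sqrt{T+1}$ and $\Delta'\uparrow\Delta$. ∎

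**Proof of Corollary 7.** Let $r\le R$. The substitution $t=r^s\delta^{1-s}x$ turns $t\mapsto t-\psi(t/r)$ into $x\mapsto x-x^{s/(s-1)}$. Its maximizer is $x_0=(1-1/s)^{s-1}<1$, which is feasible by the assumption on $\Delta$. Hence $D_N(r)=r^s\delta^{1-s}x_N$, where $x_k$ are the iterates from $x_0$.

The numbers $t_k=x_k^{1/(s-1)}$ lie in $(0,1-1/s]$ and satisfy

$$
\frac1{t_{k+1}}-\frac1{t_k}=\frac{(1-t_k)^{-1/(s-1)}-1}{t_k}.
$$

The right side lies between two positive constants depending only on $s$. Therefore $x_N=\Theta(N^{1-s})$, and the lower bound follows from Theorem 6. For the upper bound, apply Theorem 6 to $\lfloor N/2\rfloor$ and $\lfloor T/2\rfloor$, whose sum is at most $\max\{N,T\}$. ∎

## Appendix D. Comparison to Existing Rates: Proofs

**Proof of Example 8.** With $g=\nabla f(y)$, smoothness gives

$$
f(y-\hat g/L)\le f(y)-\frac1L\langle g,\hat g\rangle+\frac1{2L}\|\hat g\|^2=f(y)-\frac1{2L}\big(\|g\|^2-\|\hat g-g\|^2\big).
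$$

Taking expectations yields (1) with $\eta=1/(2L)$. By Proposition 3, error $\epsilon$ is reached once $(N+1)(T+1)$ is a sufficiently large multiple of $H$, at a cost of $N+\chi T$. The three stated costs correspond to budgets $(N,T)$ of order $(H,0)$, $(\sqrt H,\sqrt H)$, and $(\sqrt{\chi H},\sqrt{H/\chi})$. ∎
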